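# Closing the Variational Gap of Lipschitz Generative Diffusions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a neural ODE can be evaluated along a single trajectory. For a generative SDE, Huang, Lim and Courville (2021) derive a lower bound that is tight only when the inference process uses the score of the model itself. We ask when such an inference process can be computed. Suppose the drift is $L$-Lipschitz on $\mathbb R^d$ and runs for time $T$. If $LT\le c/\log^3(d/\delta)$ and the other parameters are polynomially bounded, we construct in polynomial time an inference SDE whose expected variational gap on samples of the model is at most $\delta$ nats in total. The algorithm only evaluates the drift. It needs no second derivatives, gradient structure, locality or observation noise. Conversely, under a cryptographic assumption, every efficiently computable lower bound can lose a constant number of nats per dimension when $LT$ is a large constant. The horizon for tractable likelihood is therefore $1/L$, up to logarithms. The main step shows that the Hessian of the path posterior, although large and indefinite, is close to a positive constant matrix plus a divergence that averages out along Langevin trajectories.

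## 1 Introduction

Adding noise to a generative flow changes what is needed to evaluate it. Without noise, each observation has one history, and its likelihood is an integral along that history (Chen et al., 2018). With noise, the history is a latent variable and has to be inferred.

Huang, Lim and Courville (2021) give a variational treatment of this problem. They derive a continuous-time evidence lower bound (CT-ELBO) for a general generative diffusion, and recover score matching (Song et al., 2021) from one choice of inference SDE. They also identify the inference SDE for which the bound is exact. Its drift contains the gradient of the unknown log-density, so this leaves open whether a tight bound can be computed.

Dimension is the obstacle. If the drift is $L$-Lipschitz, approximating the process by a Brownian motion with constant drift can cost order $L^2T^2d$ nats. Importance sampling from that approximation is thus limited to horizons of about $1/(L\sqrt d)$. Convexity arguments do not apply either. For a ReLU network the path posterior has no Hessian in the usual sense, and smoothing a Lipschitz drift can leave the Hessian indefinite at typical paths.

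In this paper we show that the horizon can be taken independent of dimension, up to a factor $\log^3 d$. We first write the irregular part of the Hessian as the divergence of a small matrix field that leaves the observation fixed (Section 3). We deduce that Langevin dynamics contracts along typical trajectories and can sample the latent path (Section 4). This gives an inference SDE with arbitrarily small gap, and the transition densities of a Lipschitz diffusion of any horizon at $O(1+LT\log^3 d)$ checkpoints (Section 5). Finally, we prove a conditional lower bound at constant $LT$ (Section 6).

**Notation.** We write $X_t$ for the generative process, $p(\cdot,t)$ for its density and $Y_s$ for the inference process. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random matrix, $\|A\|_q=(\mathbb E\|A\|^q)^{1/q}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\lesssim$ are universal. Algorithms use real arithmetic, Gaussian samples and evaluations of the drift.

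## 2 Background

Consider the generative and inference SDEs

$$
dX=\mu(X,t)\,dt+\sigma\,dB_t,\qquad dY=\big(-\mu(Y,T-s)+\sigma a\big)\,ds+\sigma\,d\hat B_s,
$$

where $X_0\sim p_0$, $Y_0=x$, $\sigma>0$ is a constant and $a$ is adapted. The CT-ELBO is

$$
\mathcal E^\infty(x)=\mathbb E\Big[\log p_0(Y_T)-\int_0^T\Big(\tfrac12|a|^2+\nabla\cdot\mu\Big)ds\ \Big|\ Y_0=x\Big].
$$

Let $\mathbb Q_x$ be the law of $Y$, and let $\mathbb P_x$ be the posterior law of the reversed generative path given $X_T=x$. For almost every $x$,

$$
\log p(x,T)-\mathcal E^\infty(x)=D_{\rm KL}(\mathbb Q_x\,\|\,\mathbb P_x)\ge0. \tag{1}
$$

The gap vanishes for $a=\sigma\nabla\log p(Y_s,T-s)$ (Huang et al., 2021, Theorem 4). Appendix D checks (1) for the drifts we use.

Rescaling time by $T$ and space by $\sigma\sqrt T$ gives $\sigma=T=1$ and replaces $L$ by $LT$. We use these units from now on.

**Assumption 1 (Lipschitz model).** Each $\mu(\cdot,t)$ is $L$-Lipschitz. For an accuracy $\delta\in(0,1)$ and a size parameter $D\ge\max(3,d,1/\delta)$,

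$$
|\mu(0,t)|\le D,\qquad |\mu(x,t)-\mu(x,t')|\le D(1+|x|)\,|t-t'|.
$$

The prior is $p_0=\mathcal N(0,\rho^2I)$ with $1/D\le\rho\le1$.

Our question is: *for which $L$ can the gap (1) be reduced to $\delta$ in time polynomial in $D$?*

## 3 Posterior curvature as a divergence

We begin with a discretized model. Let $h=1/N$, $x_0=0$, and

$$
x_i=x_{i-1}+h\mu_i(x_{i-1})+\sqrt h\,\xi_i,\qquad i=1,\dots,N, \tag{2}
$$

with independent standard Gaussian vectors $\xi_i$. Each $\mu_i$ is $\varepsilon$-Lipschitz, with $\varepsilon\le\frac12$, and has bounded derivatives of all positive orders. We take $\mu_N=0$.

Let $M$ bound $n=Nd$, each $|\mu_i(0)|$, and the second and third derivatives of each $\mu_i$. Put $\ell=\log M$. By enlarging these bounds, we assume that $M$ exceeds a sufficiently large constant and that $\varepsilon\ge1/M$. Mollifying a Lipschitz drift at a polynomially small scale gives a polynomial $M$.

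Our latent coordinates are the increments $z_i=(x_i-x_{i-1})/\sqrt h$. Then $x_i=A_iz$ for a fixed matrix $A_i$ with $\|A_i\|^2=ih$, and $\Pi=A_N^\top A_N$ is an orthogonal projection. The map $\Xi:z\mapsto\xi$ is triangular with unit Jacobian determinant, and $\|\nabla\Xi-I\|\le\varepsilon$. The prior density of $z$ is therefore proportional to $e^{-V}$, where $V=\frac12|\Xi|^2$.

Reveal the endpoint gradually through $O_\gamma=\gamma x_N+W'_\gamma$, where $0\le\gamma\le N$ and $W'$ is an independent Brownian motion. The posterior given $O_\gamma$ has potential

$$
U_\gamma(z)=V(z)+\tfrac\gamma2|A_Nz|^2-O_\gamma\cdot A_Nz.
$$

Its Hessian is $\nabla^2V+\gamma\Pi$. Writing $\mu_{ij}$ for the $j$th component of $\mu_i$,

$$
\nabla^2V=\nabla\Xi^\top\nabla\Xi-S,\qquad S=\sqrt h\sum_{i=2}^{N-1}\sum_{j=1}^d\xi_{ij}\,A_{i-1}^\top\nabla^2\mu_{ij}(x_{i-1})A_{i-1}. \tag{3}
$$

The Lipschitz constant does not control $S$. For the scalar drift $\varepsilon\vartheta\sin(x/\vartheta)$ with small $\vartheta$, its typical size is $\varepsilon/\vartheta$.

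For a vector field $v$ on $\mathbb R^n$, let $\nabla^*v=\nabla V\cdot v-\nabla\cdot v$. Call $v$ *vertical* if $A_Nv=0$. A list $\mathcal V=(\mathcal V_1,\dots,\mathcal V_n)$ of matrix-valued functions defines one vector field for each matrix entry, and we apply both notions entrywise.

**Theorem 1 (Curvature decomposition).** There are smooth symmetric matrix-valued functions $R,\mathcal V_1,\dots,\mathcal V_n$, with $\mathcal V$ vertical, such that

$$
\nabla^2V=I+R+\nabla^*\mathcal V.
$$

Under the prior, for every even $q\ge3\ell$,

$$
\|R\|_q\lesssim q\,\varepsilon\ell^{3/2},\qquad \big\|[\mathcal V_1\ \cdots\ \mathcal V_n]\big\|_q\lesssim\sqrt q\,\varepsilon\ell^{3/2}.
$$

The proof is in Appendix B. It writes $\nabla^2\mu_i(x_{i-1})$, minus its mean, as a divergence in the noise before step $i$. The resulting vector field moves the endpoint, so we undo that displacement using the noise after step $i$. This correction is adapted, and its cost is an iterated martingale that involves no further derivative of the drift.

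**Remark 1 (Verticality).** A vertical field satisfies $v\cdot\nabla U_\gamma=v\cdot\nabla V$. Hence $\nabla^*\mathcal V$ is also a divergence for every posterior, however precise the observation is. This is what lets us dispense with observation noise.

## 4 Sampling the latent path

Draw $(z,O_\gamma)$ from the model and start Langevin dynamics at the true latent variable:

$$
dZ_u=-\nabla U_\gamma(Z_u)\,du+\sqrt2\,dW_u,\qquad Z_0=z. \tag{4}
$$

Given $O_\gamma$, this process is stationary and reversible. Unconditionally, each $Z_u$ has the prior law. Let $J(u,u')$ be the linearized flow, defined by $\partial_uJ=-\nabla^2U_\gamma(Z_u)J$ and $J(u',u')=I$. Call the trajectory *stable* on $[0,1]$ if

$$
\sup_{u\le 1}|Z_u|\le M^2,\qquad \|J(1,0)\|\le\tfrac12,\qquad \sup_{0\le u'\le u\le 1}\|J(u,u')\|\le2.
$$

**Theorem 2 (Contraction without convexity).** For every $C_1$ there is $c>0$ such that, if $\varepsilon\le c/\ell^3$ and $M$ is large enough, then for each $\gamma$ the trajectory (4) is stable with probability at least $1-M^{-C_1}$.

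Along a reversible trajectory, the time integral of a divergence is the sum of a forward and a backward martingale. By Theorem 1, the integral of $\nabla^2V-I$ is therefore $\frac12$-Hölder with a small constant. This exponent is critical for solving a linear equation, and it costs only one more logarithm.

An algorithm cannot start at the true path. We connect its starting point to the true path by a sequence of stationary trajectories, all driven by the same noise, and show that annealed Langevin dynamics follows each of them in turn.

**Theorem 3 (Posterior sampling).** Suppose $\varepsilon\le c/\ell^3$. An algorithm using $M^{O(1)}$ operations takes $O_N$ and returns $\hat Z$ with the following property. There is a random variable $Z^\star$ such that $(O_N,Z^\star)$ has the law of $(O_N,z)$ and

$$
\Pr\big(|\hat Z-Z^\star|>1/M\big)\le1/M.
$$

It suffices that each evaluation of $\mu_i$ or $\nabla\mu_i$ have error at most $M^{-C}$ with probability at least $1-M^{-C}$.

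Both theorems are proved in Appendix C.

## 5 Closing the variational gap

The posterior mean of the last increment of a path approximates the optimal inference drift. Theorem 3 lets us estimate this mean, which leads to our main result.

**Theorem 4 (Tight ELBO in polynomial time).** Under Assumption 1, suppose that

$$
L\le\frac{c}{\log^3D}.
$$

There is an inference SDE $dY=b\,ds+d\hat B_s$ with these properties.

1. The drift $b$ is bounded and is constant on each of $D^{O(1)}$ time intervals. It is computed from the value of $Y$ at the start of the interval and an independent random seed, using $D^{O(1)}$ operations and evaluations of $\mu$.
2. Averaged over the seed and over $X_1\sim p(\cdot,1)$,
$$
0\le\mathbb E\big[\log p(X_1,1)-\mathcal E^\infty(X_1)\big]\le\delta.
$$
3. For every $x$ and every seed, $\mathcal E^\infty(x)$ can be estimated to within $\delta$, with probability at least $1-\delta$, in time $(D+|x|)^{O(1)}$.

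By Markov's inequality, applied with $\delta^2$ in place of $\delta$, we obtain the log-likelihood of a typical observation to within $O(\delta)$ nats. By (1), the inference SDE also samples the posterior path with expected KL error at most $\delta$.

**Remark 2 (Other data).** The lower bound is valid for every seed and almost every $x$. Only its tightness uses the law of $x$. Since the gap is nonnegative, its mean is at most $K\delta$ for data with density at most $Kp(\cdot,1)$.

Huang et al. (2021) interpret a diffusion as a variational autoencoder of infinite depth. The next result shows that, whatever the horizon, few layers suffice if we use their exact transition densities.

**Corollary 5 (Few exact layers).** Let $\mu$ satisfy Assumption 1 with any $L\le D$, and allow any initial law for which $\sup_t\mathbb E|X_t|^2\le D$. Set $K=\lceil C(1+L\log^3D)\rceil$. Given $X_0,X_{1/K},\dots,X_1$, one can compute

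$$
\sum_{k=0}^{K-1}\log p\big(X_{(k+1)/K}\mid X_{k/K}\big)
$$

to within $\delta$, with probability at least $1-\delta$, in time $D^{O(1)}$.

For comparison, replacing these $K$ transitions by Euler steps costs order $dL^2/K$ nats even for $\mu(x)=-Lx$. Both results are proved in Appendix D.

## 6 Hardness over longer horizons

Some restriction on $L$ is necessary. We use exponentially secure local pseudorandom generators with linear stretch. Applebaum (2017) derives generators of this kind from exponentially hard local one-way functions under a regularity condition.

**Assumption 2 (Local generator).** There are constants $k,c_0>0$ and maps $G_m:\{\pm1\}^m\to\{\pm1\}^{2m}$ in which each output depends on at most $k$ inputs. Every polynomial-size circuit family distinguishes $G_m(\text{uniform})$ from uniform with advantage at most $e^{-c_0m}$ for all large $m$.

**Theorem 6 (An extensive gap).** Under Assumption 2, there are smooth, efficiently evaluable drifts in dimensions $d=3m$ that satisfy Assumption 1 with $L=O(1)$, $\rho=1$ and $D=O(d)$, and have the following property. No polynomial-size family of randomized circuits $\hat{\mathcal E}$, reading $x$ to polynomially many bits, satisfies both

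$$
\Pr\big(\hat{\mathcal E}(x)>\log p(x,1)+2\big)\le\tfrac14\quad\text{for almost every }|x|\le d, \tag{5}
$$

$$
\Pr\big(\hat{\mathcal E}(X_1)<\log p(X_1,1)-d/60\big)\le\tfrac1{10} \tag{6}
$$

for infinitely many $d$. The implicit constants depend on $k$ and $c_0$.

Condition (5) holds for an accurate Monte Carlo estimate of any ELBO. By Markov's inequality, it also holds for the logarithm of any nonnegative unbiased estimate of the likelihood. The proof is in Appendix E.

## 7 Related work

**Variational inference for SDEs.** Tzen and Raginsky (2019), Li et al. (2020) and Huang et al. (2021) obtain lower bounds from Girsanov's theorem. Bartosh and Naesseth (2026) study the gaps left by particular variational families. Theorem 4 adds a polynomial-time guarantee that the gap can be closed.

**Likelihoods and bridges.** Established methods include exact simulation for drifts with gradient structure (Beskos et al., 2006), expansions for smooth coefficients (Aït-Sahalia, 2008), guided proposals (Delyon and Hu, 2006; Schauer et al., 2017), and Langevin dynamics on path space (Hairer et al., 2007). Hairer et al. (2014) prove spectral gaps that are uniform in the discretization of a fixed target. We know of no earlier guarantee that is polynomial in the state dimension for general Lipschitz drifts at horizon $1/(L\operatorname{polylog}d)$.

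**Posterior sampling.** The closest published algorithm is that of Xun, Gupta and Price (2025), who run annealed Langevin dynamics along increasingly precise observations. Our annealing path is of the same kind. They assume a log-concave prior, or local log-concavity together with an additional localizing measurement. Montanari and Wu (2023) sample posteriors of specific random models by diffusion, and Nickl and Wang (2024) use local convexity with a suitable initialization. Gupta et al. (2024) prove cryptographic hardness of posterior sampling with diffusion priors, and Chen et al. (2022) use local generators for lower bounds on generative models. Theorem 6 follows those two works in spirit.

**Techniques.** We use an adapted integration by parts in the manner of Bismut (1984), the forward–backward decomposition of Lyons and Zheng (1988), a noncommutative martingale inequality (cf. Pisier and Xu, 1997), and a dyadic sewing argument (cf. Gubinelli, 2004). That time averaging can absorb a derivative is familiar from regularization by noise (Davie, 2007). Following a solution along a path of randomly generated instances resembles the homotopy method of Beltrán and Pardo (2009).

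## 8 Conclusion and Discussion

For Lipschitz generative diffusions, the variational gap can be closed in polynomial time when $LT\le c/\log^3D$. Under Assumption 2, it can remain proportional to the dimension when $LT$ is a large constant.

Several limits remain. We do not know whether a small constant value of $LT$ suffices. The polynomial exponents are large, the diffusion coefficient is constant, and tightness is proved for observations typical of the model. For models with large $LT$, our positive result gives the likelihood of the checkpoints and does not give the marginal likelihood of the endpoint. Theorem 6 shows that the latter would require further structure.

## A Matrix martingales

**Lemma 7.** Let $F=\sum_j\int C_j\,dW_j$, where the $C_j$ are predictable $m_1\times m_2$ matrices and the $W_j$ are independent Brownian motions. Put

$$
\varsigma^2=\max\Big(\Big\|\sum_jC_jC_j^\top\Big\|,\ \Big\|\sum_jC_j^\top C_j\Big\|\Big).
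$$

For even $q\ge\log(m_1+m_2)$, we have $\|F\|_q^2\le e^2q\int\|\varsigma\|_q^2\,du$.

*Proof.* By symmetric dilation, assume that the matrices are symmetric of size $m=m_1+m_2$. Diagonalizing $F$ and using the weighted AM–GM inequality gives

$$
\operatorname{tr}(C_jF^kC_jF^{q-2-k})\le\operatorname{tr}(C_j^2F^{q-2}).
$$

The Itô drift of $\operatorname{tr}F^q$ is therefore at most $\frac12q^2\varsigma^2m^{2/q}(\operatorname{tr}F^q)^{1-2/q}$. After localization, Hölder's inequality shows that $f=\mathbb E\operatorname{tr}F^q$ satisfies

$$
f'\le\tfrac12q^2m^{2/q}\|\varsigma\|_q^2\,f^{1-2/q}.
$$

Integrate and use $m^{1/q}\le e$. ∎

Piecewise constant integrands give the same inequality for sums $\sum_{ij}\xi_{ij}C_{ij}$ in which $C_{ij}$ depends only on $\xi_{<i}$.

For families $(C_a)$ and $(T_{ja})$ of symmetric matrices, define

$$
\|C\|_{\rm row}=\Big\|\sum_aC_a^2\Big\|^{1/2},\qquad \|T\|_\square=\max\Big(\Big\|\sum_{j,a}T_{ja}^2\Big\|^{1/2},\ \big\|[T_{ja}]_{j,a}\big\|\Big),
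$$

where $[T_{ja}]_{j,a}$ is the block matrix. The first quantity is the operator norm of the block row $[C_1\ C_2\ \cdots]$. We use three direct consequences of these definitions.

- Applying a linear map $Q$ to the index $a$ multiplies either norm by at most $\|Q\|$.
- Replacing each matrix $C$ by $A^\top CA$ multiplies either norm by at most $\|A\|^2$.
- If the coefficient $C_j$ in Lemma 7 is the block row $[T_{j1}\ T_{j2}\ \cdots]$, then $\varsigma=\|T\|_\square$.

## B Proof of the curvature decomposition

### B.1 A divergence in the past noise

Fix $2\le i\le N-1$ and set $t=(i-1)h$. Regard $G_j=\nabla^2\mu_{ij}(x_{i-1})$ as a function of $\xi_{<i}$. With $P_\theta$ the Ornstein–Uhlenbeck semigroup in these variables, define

$$
g_{ja}=\int_0^\infty\partial_aP_\theta G_j\,d\theta,
$$

where $a$ ranges over the scalar coordinates of $\xi_{<i}$. The generator of $P_\theta$ is $-\sum_a(\xi_a-\partial_a)\partial_a$, so

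$$
G_j-\mathbb EG_j=\sum_a(\xi_a-\partial_a)g_{ja}. \tag{7}
$$

**Lemma 8.** We have $\|\mathbb EG\|_{\rm row}\le2\varepsilon/\sqrt t$ and, at every point, $\|g\|_\square\lesssim\varepsilon\ell/\sqrt t$.

*Proof.* Put $\kappa=\sqrt{1-e^{-2\theta}}$. Let $x'$ be the chain driven by $e^{-\theta}\xi+\kappa\zeta$, where $\zeta$ is a fresh standard Gaussian vector. Expectations below are over $\zeta$, and the drifts are evaluated along $x'$. Mehler's formula gives

$$
\partial_aP_\theta G_j=e^{-\theta}\kappa^{-1}\,\mathbb E[G_j\zeta_a].
$$

For $s<i$, set

$$
H_s=\frac{\sqrt h}{t}\big(I-(s-1)h\nabla\mu_s(x'_{s-1})\big).
$$

Let $H$ be the column of these blocks and let $\nu=H^\top\zeta$. Each $H_s$ depends only on $\zeta_{<s}$, and $\|H_s\|^2\le4h/t^2$. Hence $\|H\|^2\le4/t$. The same bound $4/t$ holds for the covariance matrix of $\nu$ and of each of its partial sums.

Differentiating (2) shows that perturbing $\zeta$ in the direction $Hv$ moves $x'_s$ by $\kappa(sh/t)v$. In particular it moves $x'_{i-1}$ by $\kappa v$. The field $Hv$ has zero Euclidean divergence, because it is strictly triangular. Gaussian integration by parts along this field shows that the symmetric matrices $T_{ja}=\kappa\,\mathbb E[G_j\zeta_a]$ satisfy

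$$
v^\top T_{ja}w=\mathbb E\Big[(\nabla\mu_i\,w)_j\big((\nu\cdot v)\zeta_a-(Hv)_a\big)\Big]. \tag{8}
$$

*The first norm.* Let $C$ have the shape of $H$, with $\|C\|_F=1$. Split $\zeta^\top C\nu-\operatorname{tr}(C^\top H)$ as

$$
\sum_s\zeta_s^\top C_s\sum_{r<s}H_r^\top\zeta_r\ +\ \sum_r\zeta_r^\top H_r\sum_{s<r}C_s^\top\zeta_s\ +\ \sum_s\big(\zeta_s^\top C_sH_s^\top\zeta_s-\operatorname{tr}(C_sH_s^\top)\big).
$$

Each of the three sums is a martingale. Their second moments are at most $4/t$, $4/t$ and $8/t$, so the total has $L^2$ norm at most $7/\sqrt t$. By (8) and duality in $C$,

$$
\sum_a|T_{ja}w|^2\le\frac{49}{t}\,\mathbb E(\nabla\mu_i\,w)_j^2.
$$

Summing over $j$ gives $\|\sum_{j,a}T_{ja}^2\|\le49\varepsilon^2/t$.

*The block norm.* Let $\mathbf V$ and $\mathbf W$ have rows $v_j$ and $w_a$, and Frobenius norm one. By (8),

$$
\sum_{j,a}v_j^\top T_{ja}w_a=\mathbb E\big[(\mathbf V\nu)^\top\nabla\mu_i\,\mathbf W^\top\zeta\big]-\mathbb E\operatorname{tr}\big(\nabla\mu_i\,\mathbf W^\top H\mathbf V^\top\big).
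$$

By Cauchy–Schwarz, each term is at most $2\varepsilon/\sqrt t$ in absolute value.

Together these bounds give $\|(\partial_aP_\theta G_j)\|_\square\le7\varepsilon e^{-\theta}/(\kappa^2\sqrt t)$. The integral of this over $\theta\ge M^{-4}$ is $O(\varepsilon\ell/\sqrt t)$. For smaller $\theta$, the bound on third derivatives shows that each of the at most $M^4$ scalar entries is at most $2M$. This range contributes at most $2/M\le2\varepsilon$.

Finally, take $\kappa=1$ and integrate by parts without the factor $\zeta_a$. This gives $(\mathbb EG_j)w=\mathbb E[(\nabla\mu_i\,w)_j\,\nu]$, and the covariance bound on $\nu$ proves the first assertion. ∎

### B.2 Restoring the endpoint

Let $r_i=(N-i)h$. Given a vector field $g$ in the variables $\xi_{<i}$, we construct a vector field $v[g]$ on the whole space.

Perturb $\xi_{<i}$ by $g$ and leave $\xi_i$ fixed. This determines a perturbation of $z_{\le i}$ of norm at most $2|g|$. It moves $x_i$ by a vector $w[g]$ with $|w[g]|\le2|g|$. For each $s>i$, perturb $z_s$ by $-\sqrt h\,w[g]/r_i$.

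The resulting field $v[g]$ is vertical and satisfies $|v[g]|\le3|g|/\sqrt{r_i}$. Both $v[g]$ and $w[g]$ are linear in $g$, with coefficients that depend only on $\xi_{<i}$.

In the coordinates $\xi$, the component of $v[g]$ at a step $s>i$ is

$$
-\frac{\sqrt h}{r_i}\,Q_s\,w[g],\qquad Q_s=I+r_{s-1}\nabla\mu_s(x_{s-1}).
$$

This does not depend on $\xi_s$, and $\|Q_s\|\le2$. The operator $\nabla^*$ is the adjoint of differentiation under the prior, so we may compute it in these coordinates:

$$
\nabla^*v[g]=\sum_a(\xi_a-\partial_a)g_a-\frac{\sqrt h}{r_i}\sum_{s>i}\xi_s^\top Q_s\,w[g]. \tag{9}
$$

Since $v[g]$ leaves $\xi_i$ fixed, we also have $\nabla^*(\xi_{ij}v[g])=\xi_{ij}\nabla^*v[g]$.

### B.3 Proof of Theorem 1

Restore the index $i$ and put $\bar g^{\,i}_{ja}=A_{i-1}^\top g^i_{ja}A_{i-1}$. Since $\|A_{i-1}\|^2=t$, Lemma 8 gives $\|\bar g^{\,i}\|_\square\lesssim\varepsilon\ell$. Apply the construction of B.2 to each matrix entry. Equations (3), (7) and (9) give $S=-\nabla^*\mathcal V+S_1+S_2$, where

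$$
\mathcal V=-\sqrt h\sum_{i,j}\xi_{ij}\,v[\bar g^{\,i}_j],\qquad S_1=\sqrt h\sum_{i,j}\xi_{ij}\,A_{i-1}^\top(\mathbb EG^i_j)A_{i-1},
$$

$$
S_2=\sqrt h\sum_{s,k}(Q_s^\top\xi_s)_k\,F_{sk},\qquad F_{sk}=\sum_{i<s}\frac{\sqrt h}{r_i}\sum_j\xi_{ij}\,w_k[\bar g^{\,i}_j].
$$

Every coefficient in these sums is predictable. Lemma 7 and the three facts following it give $\|S_1\|_q\lesssim\sqrt q\,\varepsilon$ and

$$
\big\|[\mathcal V_1\ \cdots\ \mathcal V_n]\big\|_q^2\lesssim q\varepsilon^2\ell^2\sum_{i<N}\frac h{r_i}\lesssim q\varepsilon^2\ell^3,
$$

$$
\big\|[F_{s1}\ \cdots\ F_{sd}]\big\|_q^2\lesssim q\varepsilon^2\ell^2\sum_{i<s}\frac h{r_i^2}\lesssim\frac{q\varepsilon^2\ell^2}{r_{s-1}}.
$$

A second application of Lemma 7 gives

$$
\|S_2\|_q^2\lesssim q^2\varepsilon^2\ell^2\sum_{s\le N}\frac h{r_{s-1}}\lesssim q^2\varepsilon^2\ell^3.
$$

Set $R=\nabla\Xi^\top\nabla\Xi-I-S_1-S_2$. Since $\|\nabla\Xi^\top\nabla\Xi-I\|\le3\varepsilon$, the theorem follows. ∎

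## C Stability and sampling

Let $\mathcal B$ be the ball of radius $M^2+1$. Choose $\beta=M^{O(1)}$, with $\beta\ge M$, that bounds $\|\nabla^2V-I\|$ and the second and third derivatives of every $U_\gamma$ on $\mathcal B$. We also require it to bound $|\nabla U_\gamma|$ on $\mathcal B$ whenever $|O_\gamma|\le M^4$.

### C.1 Proof of Theorem 2

Given $O_\gamma$, the reversed process $Z_{1-u}$ solves (4) with another Brownian motion $\bar W$. Subtracting the two equations gives

$$
Z_u-Z_0=(W_u-\bar W_1+\bar W_{1-u})/\sqrt2.
$$

Also $|Z_0|\le2(|\xi|+M)$. Gaussian tail bounds give $\sup_u|Z_u|\le M^2$ with probability at least $1-e^{-M}$.

*Time averages.* Let $v$ be a smooth vertical field and $\varphi$ a smooth deterministic function. On an interval $\mathcal I$, Remark 1 gives

$$
\int_{\mathcal I}\varphi\,v(Z)\circ dZ=\sqrt2\int_{\mathcal I}\varphi\,v(Z)\cdot dW-\int_{\mathcal I}\varphi\,\nabla^*v(Z)\,du.
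$$

The Stratonovich integral changes sign under time reversal. Adding the corresponding identity for the reversed process shows that $\int_{\mathcal I}\varphi\,\nabla^*v\,du$ is $1/\sqrt2$ times the sum of two Itô integrals of $\varphi v$, one against $W$ and one against $\bar W$.

Apply this entrywise to $\mathcal V$, and put $E_u=\nabla^2V(Z_u)-I$. Each $Z_u$ has the prior law. For $|\varphi|\le1$ and $\mathcal I\subseteq[0,1]$, Theorem 1 and Lemma 7 therefore give

$$
\Big\|\int_{\mathcal I}\varphi\,E_u\,du\Big\|_q\lesssim q\varepsilon\ell^{3/2}\sqrt{|\mathcal I|}. \tag{10}
$$

Let $P=I+\gamma\Pi$. For $\mathcal I=[u',u]$, write $J(u,u')=J_0+J_1+J_2$, where

$$
J_0=e^{-(u-u')P},\qquad J_1=-\int_{u'}^ue^{-(u-r)P}E_r\,e^{-(r-u')P}\,dr.
$$

With respect to $\Pi$ and $I-\Pi$, each of the four blocks of $J_1$ is a block of an integral of the form (10).

Let $k_0=\lceil\log_2(1000\beta^2)\rceil=O(\ell)$. Take $q$ to be an even integer of order $\ell$, large in terms of $C_1$. By Markov's inequality and a union bound, outside an event of probability $2^{k_0+1}e^{-q}\le\frac12M^{-C_1}$,

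$$
\|J_1(\mathcal I)\|\le\eta\sqrt{|\mathcal I|},\qquad\eta=Cq\varepsilon\ell^{3/2},
$$

on all dyadic intervals of length at least $2^{-k_0}$. Since $k_0\eta^2=O_{C_1}(\varepsilon^2\ell^6)$, a small enough $c$ ensures $k_0\eta^2\le10^{-4}$.

*Sewing.* Let $\omega_k$ be the maximum of $\|J_2(\mathcal I)\|/|\mathcal I|$ over dyadic intervals of length $2^{-k}$. The Duhamel series gives $\omega_{k_0}\le\beta^22^{-k_0}\le10^{-3}$.

Mark the earlier and later halves of an interval by one and two primes. Then $J=J''J'$ and $J_1=J_0''J_1'+J_1''J_0'$, so

$$
J_2=J_0''J_2'+J_2''J_0'+(J_1''+J_2'')(J_1'+J_2').
$$

Since $\|J_0\|\le1$, it follows that $\omega_{k-1}\le\omega_k+\eta^2+2^{-k}\omega_k^2$. By induction, $\omega_k\le0.002$ for all $k$. Hence

$$
\|J(1,0)\|\le e^{-1}+\eta+0.002<\tfrac12.
$$

Any subinterval of $[0,1]$ splits into at most two dyadic intervals of each length $2^{-k}$, $k\le k_0$, and at most two shorter pieces. Its propagator has norm at most

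$$
\exp\Big(2\sum_{k\ge0}\big(\eta2^{-k/2}+0.002\cdot2^{-k}\big)+2\beta2^{-k_0}\Big)<2.\qquad∎
$$

### C.2 Following a stable trajectory

**Lemma 9.** Let $Z$ be stable on $[0,1]$ and let $r\le1/(100\beta)$. Suppose that

$$
dZ'=(-\nabla U_\gamma(Z')+f_u)\,du+\sqrt2\,dW_u
$$

with the same $W$, that $|Z'_0-Z_0|\le r$, and that $|f_u|\le r/20$ until $Z'$ leaves $\mathcal B$. Then $|Z'_1-Z_1|\le0.7r$.

*Proof.* While $|Z'-Z|\le3r$, the difference solves the linearized equation with a forcing term of norm at most $r/20+\frac92\beta r^2\le r/10$. Variation of constants bounds the difference by $2r+r/5$, so it never reaches $3r$. At time one the same formula gives $r/2+r/5$. ∎

### C.3 Proof of Theorem 3

Set $r=1/(100\beta)$, and let $K$ be a sufficiently large power of $M$, rounded up. For $0\le k\le2K$, put $\gamma_k=N\max(0,k-K)/K$.

*The algorithm.* Given $O_N$, sample the values $O_{\gamma_k}$ from a Brownian bridge between $0$ and $O_N$. This reproduces their joint law with $z$. Draw an independent Gaussian vector $\xi'$ and start at $\Xi^{-1}(\xi')$, which is computed by running (2). During the time interval $[k-1,k]$, run the Euler scheme for Langevin dynamics with potential $U_{\gamma_k}$ and Brownian motion $W$. Return the state at time $2K$.

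*Comparison trajectories.* For the analysis, let $Z^k$ solve Langevin dynamics on all of $[0,2K]$ with the fixed potential $U_{\gamma_k}$ and the same $W$. With $\xi=\Xi(z)$, start it at

$$
Z^k_0=\Xi^{-1}\Big(\xi'\cos\frac{\pi k}{2K}+\xi\sin\frac{\pi k}{2K}\Big)\quad(k\le K),\qquad Z^k_0=z\quad(k\ge K).
$$

For $k\le K$, the starting point has the prior law and $U_{\gamma_k}=V$. So every $Z^k$ is distributed as in (4). Apply Theorem 2 with $M^{C_1}\ge20MK^2$. With probability at least $1-1/(2M)$, every $Z^k$ is stable on each of the $2K$ unit intervals.

By Gaussian tail bounds, the following statements also hold outside an event of probability $1/(4M)$. All $|O_{\gamma_k}|$ are at most $M^4$, and for every $k$,

$$
|Z^k_0-Z^{k-1}_0|\le\frac{M^2}{K}\le\frac r{10},\qquad \sup_{\mathcal B}|\nabla U_{\gamma_k}-\nabla U_{\gamma_{k-1}}|\le\frac{M^4}{\sqrt K}\le\frac r{200}.
$$

Regard $Z^{k-1}$ as a forced version of $Z^k$. Lemma 9, with radius $r/10$, then gives $|Z^k_j-Z^{k-1}_j|\le r/10$ at every integer time $j\le2K$.

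*The induction.* On $[k-1,k]$, the continuous interpolation $\hat Z$ of the algorithm is also a forced version of $Z^k$. While it stays in $\mathcal B$, the forcing is at most the gradient evaluation error plus $\beta$ times the displacement within one Euler step. Take the step size and the evaluation errors to be sufficiently small powers of $1/M$. Outside an event of probability $1/(4M)$, the forcing is then always at most $r/20$, and the initial error is at most $0.7r$.

If $|\hat Z_{k-1}-Z^{k-1}_{k-1}|\le0.7r$, then $|\hat Z_{k-1}-Z^k_{k-1}|\le r$. Lemma 9 gives $|\hat Z_k-Z^k_k|\le0.7r$. By induction, the output is within $r\le1/M$ of $Z^\star=Z^{2K}_{2K}$. By stationarity, $(O_N,Z^\star)$ has the law of $(O_N,z)$. ∎

## D From posterior samples to the ELBO

We use the standard Girsanov bound. If two laws of unit-noise processes have the same initial law and drifts $b^\star$ and $b$, with $b$ Lipschitz or piecewise constant as below, their KL divergence is at most $\frac12\mathbb E\int|b^\star-b|^2$. The expectation is under the first law. Since $L\le1$, every fixed moment of $X_t$ and of $\mu(X_t,t)$ is $D^{O(1)}$.

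### D.1 The density ratio

Let $\mathbb P$ be the law of the reversed generative path. Let $\mathbb Q$ be the law of $dY=b\,ds+d\hat B$ with $Y_0\sim p(\cdot,1)$, and set $a=b+\mu$.

Wiener measure with Lebesgue initial distribution is invariant under time reversal. Under this measure, with $Y_s=X_{1-s}$,

$$
\int\mu\cdot dX=-\int\mu\cdot dY-\int\nabla\cdot\mu\,ds.
$$

For smooth $\mu$, this is the conversion between forward and backward Itô integrals. It extends to Lipschitz $\mu$ by mollification, since the marginals are absolutely continuous. Dividing the two Girsanov densities gives

$$
\Lambda:=\log\frac{d\mathbb Q}{d\mathbb P}=\log p(Y_0,1)-\log p_0(Y_1)+\int a\cdot d\hat B+\int\Big(\tfrac12|a|^2+\nabla\cdot\mu\Big)ds. \tag{11}
$$

Taking the conditional expectation given $Y_0$ proves (1). For $a=0$, the identity $\mathbb E_{\mathbb Q}[e^{-\Lambda}\mid Y_0]=1$ is the Feynman–Kac formula of Huang et al. (2021). It gives $p(\cdot,1)\le e^{dL}\sup p_0$, and the same argument applies at earlier times.

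### D.2 Discretizing the optimal drift

Translating the whole path by $v$ changes the prior to $p_0(\cdot-v)$ and the drift to $\mu(\cdot-v,t)$. Differentiate the corresponding Girsanov density at $v=0$. The difference quotients of $\mu$ are bounded and converge almost everywhere, so

$$
s_t:=\nabla\log p(X_t,t)=\mathbb E\Big[-\frac{X_0}{\rho^2}+\int_0^t\nabla\mu^\top dB\ \Big|\ X_t\Big]. \tag{12}
$$

Thus every fixed moment of $s_t$ is $D^{O(1)}$. Since $p$ is bounded, it lies in $L^2([0,1];H^1)$. Under this condition and for Lipschitz drift, the theorem of Haussmann and Pardoux (1986) says that the reversed process has unit noise and drift $b^\star_t=s_t-\mu(X_t,t)$ at time $1-t$.

Fix $\alpha\in(0,1)$ and let $\Delta=1/\lceil\alpha^{-2}\rceil$. For $t\in\{\Delta,2\Delta,\dots,1\}$, define

$$
\Gamma_t=\frac{X_{t-\Delta}-X_t}{\Delta},\qquad \bar b_t=\mathbb E[\Gamma_t\mid X_t]=\mathbb E\Big[\frac1\Delta\int_{t-\Delta}^tb^\star_r\,dr\ \Big|\ X_t\Big].
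$$

We claim that

$$
\sum_t\int_{t-\Delta}^t\mathbb E|b^\star_r-\bar b_t|^2\,dr\le D^{O(1)}\alpha. \tag{13}
$$

Let $\mathcal J(t)=\mathbb E|s_t|^2$. For any times with $0\le t-r\le\Delta$, equation (12) and the Markov property give $s_t=\mathbb E[s_r+e\mid X_t]$ with $\mathbb E|e|^2\le d\Delta$. Therefore

$$
0\le\mathbb E|s_r-s_t|^2\le\mathcal J(r)-\mathcal J(t)+D^{O(1)}\sqrt\Delta.
$$

The same inequality on $[t-\Delta,r]$ lets us replace $\mathcal J(r)$ by $\mathcal J(t-\Delta)$. After integration in $r$, the sum over the grid telescopes and is at most $D^{O(1)}\sqrt\Delta$. The increments of $\mu(X_r,r)$ contribute $D^{O(1)}\Delta$.

This proves (13) with $b^\star_t$ in place of $\bar b_t$. The claim follows because $\bar b_t$ minimizes each summand among functions of $X_t$.

### D.3 Computing the drift

Fix a grid time $t$. Represent the prior by a driftless Brownian motion on $[-\rho^2,0]$ started at zero, and divide $[-\rho^2,t]$ into $N+1$ equal steps.

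Let $\mu^\vartheta=\mu*\mathcal N(0,\vartheta^2I)$. This drift is $L$-Lipschitz and is within $\vartheta\sqrt d$ of $\mu$. For $\vartheta\le1$, its second and third derivatives are $O(\vartheta^{-2})$. Its values and Jacobians are Gaussian averages of polynomial variance; in particular,

$$
\nabla\mu^\vartheta(x)=\vartheta^{-1}\,\mathbb E\big[(\mu(x+\vartheta\zeta)-\mu(x))\zeta^\top\big].
$$

So evaluations of $\mu$ supply the estimates that Theorem 3 needs.

Form the Euler chain for $\mu^\vartheta$, with zero drift on steps that start at negative times and on the last two steps. By the Girsanov bound and Pinsker's inequality, its law is within total variation $D^{O(1)}(N^{-1/2}+\vartheta)$ of the law of $X$ on the grid.

Rescale the first $N$ steps to have total length one. They form a chain (2) with Lipschitz constant at most $2L$, and the last state is $O_N/N$. Theorem 3 applies with $M=(ND/\vartheta)^{C}$, provided that $2L\le c/\log^3M$.

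Run that sampler on the observation $X_t$. Use its output at the grid point nearest to $t-\Delta$ to form the difference quotient corresponding to $\Gamma_t$. Apply the projection $\pi_{R'}$ onto the ball of radius $R'\ge1$, and call the result $\hat\Gamma$. Theorem 3 and the total variation bound give, for every measurable $\phi$ with $|\phi|\le2R'$,

$$
\big|\mathbb E\,\phi(X_t)\cdot(\hat\Gamma-\pi_{R'}\Gamma_t)\big|\le D^{O(1)}R'^2\Delta^{-1}\big(N^{-1/2}+\vartheta+M^{-1}\big).
$$

Taking $\phi=\mathbb E[\hat\Gamma-\pi_{R'}\Gamma_t\mid X_t]$ bounds the mean squared bias. The truncation has mean squared error at most $\mathbb E|\Gamma_t|^4/R'^2$. An average of $Q$ independent runs has conditional variance at most $R'^2/Q$.

Choose first $R'$, and then $N$, $1/\vartheta$ and $Q$, as sufficiently large fixed powers of $D/\alpha$. The average $\hat b_t$ then satisfies $\mathbb E|\hat b_t-\bar b_t|^2\le\alpha$.

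Finally, let $b_t=\pi_R\hat b_t$ with $R=\alpha^{-1/16}$. By Jensen's inequality and (12), $\mathbb E|\bar b_t|^{18}\le D^{O(1)}$. Hence

$$
\mathbb E|b_t-\bar b_t|^2\le2\alpha+2R^{-16}\,\mathbb E|\bar b_t|^{18}\le D^{O(1)}\alpha. \tag{14}
$$

### D.4 Proof of Theorem 4

On the interval $[1-t,1-t+\Delta)$, let $Y$ have drift $b_t(Y_{1-t})$. By (13), (14) and the Girsanov bound, $D_{\rm KL}(\mathbb P\|\mathbb Q)\le D^{O(1)}\alpha$ on average over the seed. The total variation distance $\tau$ between the two laws therefore satisfies $\mathbb E\tau\le D^{O(1)}\sqrt\alpha$.

The mean gap is the divergence in the opposite direction, $\mathbb E_{\mathbb Q}\Lambda$. Equation (11), the bound $|b|\le R$ and the upper bound on $p$ give $\mathbb E_{\mathbb Q}\Lambda_+^2\le D^{O(1)}R^4$. Also

$$
\tau=\mathbb E_{\mathbb Q}(1-e^{-\Lambda})_+\ge\tfrac12\,\mathbb E_{\mathbb Q}\min(\Lambda_+,1).
$$

Splitting at $\Lambda=1$ and using Cauchy–Schwarz,

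$$
\mathbb E_{\mathbb Q}\Lambda\le2\tau+\big(2\tau\,\mathbb E_{\mathbb Q}\Lambda_+^2\big)^{1/2}.
$$

The average of the right side over the seed is at most $D^{O(1)}\alpha^{1/8}$. Taking $\alpha=D^{-C}$ makes it at most $\delta$. With this choice $M=D^{O(1)}$, so the hypothesis on $L$ is the one needed in D.3. This proves the first two assertions.

For the third, $Y$ can be simulated exactly at a uniformly random time and at time one. Given its last grid value, $Y_s$ has the form $y+\sqrt r\,\zeta$, and

$$
\mathbb E\,\nabla\cdot\mu(y+\sqrt r\,\zeta)=r^{-1/2}\,\mathbb E\big[(\mu(y+\sqrt r\,\zeta)-\mu(y))\cdot\zeta\big].
$$

The estimator on the right is bounded by $L|\zeta|^2$. We thus have an unbiased estimator of $\mathcal E^\infty(x)$ with variance $(D+|x|)^{O(1)}$, and Chebyshev's inequality finishes the proof. ∎

### D.5 Proof of Corollary 5

With probability at least $1-\delta/2$, all checkpoints have norm $D^{O(1)}$. Condition on the start of one interval, translate it to zero and rescale the interval to unit length. The drift then satisfies Assumption 1 with Lipschitz constant $L/K\le1$ and size parameter $D^{O(1)}$.

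Adding $(1-t)v$ to a path changes its start by $v$ and preserves its endpoint. By the Girsanov bound, replacing the initial point by $\mathcal N(0,\rho^2I)$ therefore changes the terminal law by at most $\rho\sqrt d$ in total variation.

If two densities are within total variation $\tau$, their logarithms differ by more than $u\le1$ with probability at most $3\tau/u$ under either one. Take $\rho=D^{-C}$ and apply Theorem 4 with accuracy $(\delta/(20K))^2$. Each transition is then evaluated to within $\delta/K$ with failure probability at most $\delta/(2K)$. A union bound completes the proof. ∎

## E Proof of Theorem 6

We choose constants $A$, $\eta$ and $\tau$, in this order. The first is large and the other two are small.

*The model.* At most $\eta m$ inputs of $G_m$ influence more than $2k/\eta$ outputs. Fix those inputs to $+1$, and let $G^\circ$ be the multilinear extension of the resulting map.

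Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{2m}$. Take smooth nonnegative functions $\psi$ and $\chi$, supported in $[0,\tau]$ and $[\frac12,\frac34]$, with integrals $1$ and $\log(1/\tau)$. Define

$$
\mu(x,t)=\big(-\chi(t)\,x',\ \ A\psi(t)\,G^\circ(\tanh(x'/\tau))\big).
$$

The Jacobian has bounded entries, and each row and column has boundedly many nonzero entries. Hence $L=O(1)$.

Given the path of $X'$ up to time $\frac12$, the endpoint $X_1$ is Gaussian. Its covariance is $\Sigma=\operatorname{diag}(vI_m,2I_{2m})$ for a constant $v\in[\frac14,\frac12]$, and its mean is

$$
\Big(\tau X'_{1/2},\ A\int\psi(t)\,G^\circ(\tanh(X'_t/\tau))\,dt\Big).
$$

Put $s=\operatorname{sign}X'_0$, which is uniform on $\{\pm1\}^m$. We can write

$$
X_1=(0,AG^\circ(s))+\Sigma^{1/2}(e+\zeta),
$$

with $\zeta$ standard Gaussian and independent of $(s,e)$. As $\tau\to0$, each coordinate of $\tanh(X'_t/\tau)$ tends to the corresponding coordinate of $s$ in $L^2$, uniformly over $t\le\tau$. By locality, a small enough $\tau$ gives $\mathbb E|e|^2\le2\eta m$.

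Let $p=p(\cdot,1)$ and $\mathcal N_g=\mathcal N((0,Ag),\Sigma)$, and let $H_0$ be the entropy of $\mathcal N_g$. For the mixture $p^\circ=\mathbb E_s\,\mathcal N_{G^\circ(s)}$, convexity gives

$$
D_{\rm KL}(p\,\|\,p^\circ)\le\eta m. \tag{15}
$$

*The test.* Suppose $\hat{\mathcal E}$ satisfies (5) and (6). Accept $x$ if the median of $Cm$ independent runs of $\hat{\mathcal E}(x)$ is at least $-H_0-0.85m$.

*Samples of the model.* Keeping one component of the mixture gives

$$
-\log p^\circ(X_1)\le H_0+m\log2+\tfrac12(|e+\zeta|^2-d).
$$

The last term has $L^1$ norm at most $\eta m+O(\sqrt m)$. By Markov's inequality, $p^\circ(X_1)/p(X_1)>e^{m/20}$ has probability at most $e^{-m/20}$. So $\log p(X_1)\ge-H_0-0.8m$ with probability at least $1-20\eta-o(1)$.

By (6), on a set of $x$ of $p$-measure at least $0.6$, one run is at least $\log p(x)-m/20$ with probability at least $\frac34$. For small $\eta$ and large $m$, the test therefore accepts under $p$ with probability at least $\frac12$. By (15) and data processing, it accepts under $p^\circ$ with probability at least $\frac14e^{-2\eta m}$.

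*Uniform strings.* Let $p^u$ be the mixture of $\mathcal N_g$ over uniform $g$. Under $p^u$, the variable $-\log p^u(x)-H_0$ is a sum of $m$ independent and identically distributed terms. They are bounded below, their law depends only on $A$, and their mean tends to $2\log2$ as $A\to\infty$.

Fix $A$ so that this mean exceeds $1.2$. Chernoff's bound gives $p^u(x)\le e^{-H_0-m}$ outside a set of exponentially small $p^u$-measure. The event $|x|>d$ also has exponentially small measure.

By (5), except with probability $e^{-m}$, acceptance of a point with $|x|\le d$ implies $p(x)\ge e^{-H_0-0.85m-2}$. The set of such points has volume at most $e^{H_0+0.85m+2}$. The test therefore accepts under $p^u$ with probability at most $e^{-c_1m}$, where $c_1>0$ depends only on $A$.

*The distinguisher.* Given a string $g$, sample $x\sim\mathcal N_g$ and apply the test. A polynomial-size circuit can sample the required bits of $x$ to total variation $e^{-m}$.

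A uniform seed has all the fixed inputs equal to $+1$ with probability at least $2^{-\eta m}$. The advantage against $G_m$ is thus at least

$$
\tfrac14\,2^{-\eta m}e^{-2\eta m}-e^{-c_1m}-2e^{-m}.
$$

For $\eta$ sufficiently small in terms of $c_0$ and $c_1$, this exceeds $e^{-c_0m}$ for large $m$. This contradicts Assumption 2. ∎
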